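# A CONDITION-NUMBER-FREE BOUND ON THE NUMBER OF PIVOTS OF DANTZIG'S SIMPLEX METHOD FOR CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the simplex method of Dantzig and van de Panne–Whinston, with the most negative reduced cost rule, for minimizing a convex quadratic function that is bounded below on $\mathbb R^n_+$. Let $R$ be the largest $\ell_1$-norm of a basic feasible solution divided by the smallest positive component of any such solution. We prove that the method stops after at most $n\lceil 8R\ln(8R)\rceil$ major cycles. Compared with a theorem of Han, Zhang and Pang, this removes the condition number of the Hessian, allows the Hessian to be singular, and lowers the dependence on the Kitahara–Mizuno ratio from quadratic to nearly linear. For $24\le R\le 2^{n/4}$ the bound is optimal in the worst case up to a factor $\mathrm O(\ln R)$, even among positive definite Hessians. It extends to equality constraints if only the cycles that move the iterate are counted.

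**Keywords.** Simplex methods, convex quadratic programs, linear complementarity problems, number of pivots, Kitahara–Mizuno bound, lower bounds

## 1. Introduction

The number of vertices visited by Dantzig's simplex method on a linear program (LP) is controlled by the dimensions and the sizes of the basic feasible solutions, however badly the objective is scaled. This paper proves the corresponding statement for the convex quadratic program (QP)

$$\underset{z\in\mathbb R^n_+}{\textbf{minimize}}\ \ v(z)\triangleq\tfrac12 z^\top Mz+q^\top z, \tag{1}$$

where $M$ is symmetric positive semidefinite and $v$ is bounded below on $\mathbb R^n_+$. The method is that of Dantzig [3] and van de Panne–Whinston [14], which we call the DvPW algorithm as in [7]. Each of its *major cycles* brings a variable of most negative reduced cost into the basis and may remove several others. We first review the results closest to ours.

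**Linear programs:** Ye [16] proved that Dantzig's rule is strongly polynomial for Markov decision problems with a fixed discount rate. Kitahara and Mizuno [9] extended his argument to solvable standard-form LPs with $m$ equations and $n$ variables. They showed that at most $n\lceil m\frac\gamma\delta\ln(m\frac\gamma\delta)\rceil$ different basic feasible solutions are generated, where $\gamma$ and $\delta$ are the largest and smallest positive components of all such solutions.

**Quadratic programs:** Let $\gamma_{\rm qp}$ and $\delta_{\rm qp}$ be the same two constants for (1). For positive definite $M$, Han, Zhang and Pang [7, Theorem 2] bounded the number of major cycles by

$$1+8\left(\frac{n\gamma_{\rm qp}}{\delta_{\rm qp}}\right)^2\operatorname{cond}(M),\qquad \operatorname{cond}(M)\triangleq\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}, \tag{2}$$

and asked whether this can be improved. For a general semidefinite $M$ they obtained an $\mathrm O(1/t)$ estimate of the optimality gap after $t$ cycles.

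Other bounds use different parameters and are not comparable with ours. When $q$ lies in the range of $M$, problem (1) is a nonnegative least squares problem. For that problem, Fujishige, Kitahara and Végh [6] bounded the iterations of the Lawson–Hanson algorithm [11] by a polynomial in the dimensions, the norm of the data matrix and a circuit imbalance measure. Chen and Xia [1] gave a linear bound for Bard's principal pivoting rule on complementarity problems whose Cayley transform has $\infty$-norm at most a fixed constant below one.

**Exponential examples:** Kitahara and Mizuno [8] adapted the Klee–Minty cube [10] so that the simplex method takes $\gamma/\delta$ pivots. De Loera, Haddock and Rademacher [4] found exponential runs of Wolfe's minimum-norm-point method [15] under one insertion rule. Disser and Mosis [5] did so for Wolfe's original rule and for the Lawson–Hanson algorithm, by simulating the simplex method with a quadratic penalty.

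**The role of the condition number:** The optimality gap of an LP is a nonnegative combination of the variables. Whenever it falls by a large factor, some variable must vanish for good, and this drives the proof in [9]. For a QP the gap also contains the term $\frac12(z-z^*)^\top M(z-z^*)$, whose decrease need not eliminate any variable. In [7] this term is handled through $\lambda_{\min}(M)$.

We count dimensions instead of variables. We show that iterates taken about $8R\ln(8R)$ cycles apart are affinely independent, so that there can be only a few of them. No spectral information about $M$ is needed.

**Contributions:** Let $\Gamma_{\rm qp}$ be the largest $\ell_1$-norm of a basic feasible solution of (1), and put

$$R_{\rm qp}\triangleq\frac{\Gamma_{\rm qp}}{\delta_{\rm qp}}\ \le\ \operatorname{rank}(M)\,\frac{\gamma_{\rm qp}}{\delta_{\rm qp}}. \tag{3}$$

- The DvPW algorithm solves (1) in at most $n\lceil 8R_{\rm qp}\ln(8R_{\rm qp})\rceil$ major cycles. Neither positive definiteness nor nondegeneracy is assumed (Theorem 1).
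- For positive definite $M$, the count is also at most $1+2R_{\rm qp}\ln(R_{\rm qp}^2\operatorname{cond}(M))$. This bound never exceeds (2), and it is the better of our two when $M$ is well conditioned (Theorem 2).
- Whenever $24\le R\le2^{n/4}$, some positive definite instance with $R_{\rm qp}\le R$ needs at least $nR/48$ major cycles from the origin (Theorem 3).
- The first bound carries over to solvable convex QPs with equality constraints, for the cycles that move the iterate. In this form it contains the bound of [9] up to a constant factor (Proposition 2). We also improve the order of the bound in [7] for network least squares with integer data (Proposition 3).

## 2. The Nonnegatively Constrained QP

Throughout, $M$ is symmetric positive semidefinite and (1) is bounded below. We exclude the case $q\ge0$, in which every basic feasible solution is zero.

A set $\alpha\subseteq[n]\triangleq\{1,\dots,n\}$ is a *basis* if it is empty or $M_{\alpha\alpha}$ is nonsingular. Its *basic solution* has $z_\alpha=-(M_{\alpha\alpha})^{-1}q_\alpha$ and is zero elsewhere. The basis is *feasible* if $z\ge0$. A basis has at most $\operatorname{rank}(M)$ elements, which gives the inequality in (3). The *reduced costs* are $w\triangleq q+Mz=\nabla v(z)$. At a basic solution,

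$$w_\alpha=0,\qquad w^\top z=0,\qquad v(z)=-\tfrac12z^\top Mz. \tag{4}$$

We recall the DvPW algorithm [2, Algorithm 4.2.11]. At a feasible basis $\alpha$ it stops if $w\ge0$, since $z$ is then optimal. Otherwise it picks $r\in\operatorname{argmin}_i w_i$ and raises the *driving variable* $z_r$, adjusting $z_\alpha$ so that $w_\alpha$ stays zero. Per unit of $z_r$, the reduced cost $w_r$ grows by

$$\begin{aligned}\chi(\alpha)&\triangleq M_{rr}-M_{r\alpha}(M_{\alpha\alpha})^{-1}M_{\alpha r}\\&=\min\{u^\top Mu\mid u_r=1,\ \operatorname{supp}(u)\subseteq\alpha\cup\{r\}\}.\end{aligned} \tag{5}$$

Because $v$ is bounded below, one of two events occurs.

- A decreasing basic variable reaches zero. A pivot deletes its index from $\alpha$, and $z_r$ continues to rise.
- The reduced cost $w_r$ reaches zero. A pivot adds $r$ to $\alpha$, and the major cycle ends at a feasible basis.

Ties may be broken arbitrarily. Each major cycle adds one index and every other pivot deletes one. Hence $T$ major cycles from a basis $\alpha_0$ contain at most $2T+|\alpha_0|$ pivots, and it suffices to bound $T$.

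Our first lemma plays the part of [7, Lemma 2]. It measures progress by the length of the step instead of by an eigenvalue.

**Lemma 1 (Decrease in a major cycle).** If a major cycle begins with $w_r=-g<0$ and ends with $z_r=\bar\tau$, then $\bar\tau>0$ and the objective decreases by at least $g\bar\tau/2$.

*Proof.* Parametrize the cycle by $\tau=z_r\in[0,\bar\tau]$. The function $w_r(\tau)$ is continuous and piecewise linear, and it goes from $-g$ to $0$. Thus $\bar\tau>0$. The set $\alpha$ only shrinks before the last pivot, so by (5) the slopes of $w_r(\tau)$ are nondecreasing. The function is therefore convex, and $w_r(\bar\tau)\le0$ gives

$$w_r(\tau)\le-g\,(1-\tau/\bar\tau).$$

Every moving variable other than $z_r$ has zero reduced cost, so $dv/d\tau=w_r(\tau)$. Integration gives the claim. □

In particular, no basis recurs at the end of a major cycle, and the algorithm is finite. Let $z^0$ be the initial basic feasible solution and $z^t$ the one reached after $t$ major cycles. The last one, $z^T=z^*$, is optimal. Write $w^t=q+Mz^t$ and $g_t=-\min_iw^t_i$. Fix any numbers $0<\delta\le\Gamma$ such that

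$$\|z^t\|_1\le\Gamma\quad\text{and}\quad z^t_j\in\{0\}\cup[\delta,\infty)\qquad\text{for all } 0\le t\le T,\ j\in[n], \tag{6}$$

and set $R\triangleq\Gamma/\delta\ge1$. The choice $(\Gamma_{\rm qp},\delta_{\rm qp})$ is always admissible.

Lemmas 2–4 and Proposition 1 use only (6) and the following three properties, in which $0\le t<T$ and $0\le k\le T$.

- **(P1)** $\nabla v(z^*)^\top(z^k-z^*)\ge0$.
- **(P2)** $g_t>0$, $\ w^t\ge-g_t\mathbf 1$, and $(w^t)^\top z^k=\nabla v(z^t)^\top(z^k-z^t)$.
- **(P3)** $v(z^t)-v(z^{t+1})\ge g_t\delta/2$.

Here (P1) follows from optimality and (P2) from (4). Property (P3) follows from Lemma 1, because $\bar\tau$ is a positive component of $z^{t+1}$.

Put $e_t\triangleq v(z^t)-v(z^*)$ and $d^t\triangleq z^t-z^*$. By (P3), $e_0>e_1>\dots>e_T=0$. Convexity and (P2) give

$$(w^t)^\top z^k\le e_k-e_t\le0\qquad\text{for } k\ge t. \tag{7}$$

The next lemma is the contraction argument of Ye and Kitahara–Mizuno [16, 9], which (P3) makes available for QPs.

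**Lemma 2 (Contraction of the gap).** For $t<T$,

$$e_t\le(w^t)^\top d^t\le g_t\Gamma,\qquad g_t\le\frac{2e_t}{\delta},\qquad e_{t+1}\le\Big(1-\frac1{2R}\Big)e_t .$$

*Proof.* By (P2), $(w^t)^\top z^t=0$, so $(w^t)^\top d^t=-(w^t)^\top z^*$. This is at least $e_t$ by (7), and at most $g_t\|z^*\|_1\le g_t\Gamma$. The other two claims follow from

$$e_t\ge e_t-e_{t+1}\ge \frac{g_t\delta}2\ge \frac{e_t}{2R}.\qquad □$$

The pivot rule controls only the negative reduced costs. The positive ones can be controlled too, provided that we look only at the variables that are still to be used:

$$J_t\triangleq\bigcup_{k=t}^T\operatorname{supp}(z^k).$$

This is a form of the variable-fixing principle that goes back to Tardos [13].

**Lemma 3 (Reduced costs of the surviving variables).** If $t<T$ and $j\in J_t$, then $|w^t_j|\le2Re_t/\delta$.

*Proof.* Choose $k\ge t$ with $z^k_j\ge\delta$. If $w^t_j>0$, then (7) gives

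$$\delta\,w^t_j\le w^t_jz^k_j\le-\sum_{i\ne j}w^t_iz^k_i\le g_t\Gamma .$$

If $w^t_j\le0$, then $|w^t_j|\le g_t$. In both cases $|w^t_j|\le Rg_t$, and Lemma 2 completes the proof. □

The next lemma uses the fact that the gradient of $v$ is affine. It says that, on the scale of $e_t$, the vector $w^t$ is almost orthogonal to all much later errors.

**Lemma 4 (Near orthogonality).** If $t<T$ and $k\ge t$, then $|(w^t)^\top d^k|\le3\sqrt{e_te_k}$.

*Proof.* For every $i$ we have

$$e_i=\nabla v(z^*)^\top d^i+\tfrac12(d^i)^\top Md^i,$$

and both terms are nonnegative, the first by (P1). Subtracting the identities in (P2) for $k$ and for $T$ gives

$$(w^t)^\top d^k=\nabla v(z^t)^\top d^k=\nabla v(z^*)^\top d^k+(d^t)^\top Md^k .$$

The first term on the right lies in $[0,e_k]$. By the Cauchy–Schwarz inequality for the semidefinite form $M$, the second has absolute value at most $2\sqrt{e_te_k}$. Finally, $e_k\le\sqrt{e_te_k}$. □

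We now turn these estimates into a bound on $T$. The conclusion is reminiscent of a lemma of Goemans (see [12]) on geometrically decreasing values of a linear form at $\{0,\pm1\}$-vectors. Here the vectors are not integral, and the linear form changes with $t$.

**Proposition 1.** Suppose that (6) and (P1)–(P3) hold, and let $D$ be the dimension of the span of $d^0,\dots,d^T$. Then $T\le D\lceil8R\ln(8R)\rceil$.

*Proof.* For $t<T$, define $\psi^t\in\mathbb R^n$ by $\psi^t_j=w^t_j/e_t$ for $j\in J_t$ and $\psi^t_j=0$ otherwise. If $k\ge t$, then $d^k$ is supported in $J_t$, so $(\psi^t)^\top d^k=(w^t)^\top d^k/e_t$. Lemmas 2 and 4 therefore give

$$(\psi^t)^\top d^t\ge1,\qquad |(\psi^t)^\top d^k|\le3\sqrt{\frac{e_k}{e_t}}\le3\exp\Big(-\frac{k-t}{4R}\Big)\quad\text{for } k>t. \tag{8}$$

For $k<t$, Lemma 3 gives

$$|(\psi^t)^\top d^k|\le\|\psi^t\|_\infty\|d^k\|_1\le\frac{2R}{\delta}\cdot2\Gamma=4R^2. \tag{9}$$

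Let $p=\lceil8R\ln(8R)\rceil$, so that $\exp(-p/(4R))\le1/(64R^2)$. Suppose that $T>Dp$. With $\omega=1/(9R^2)$, define a square matrix of order $D+1$ by

$$B_{ij}\triangleq\omega^{\,i-j}\,(\psi^{ip})^\top d^{jp},\qquad 0\le i,j\le D .$$

By (8), $B_{ii}\ge1$. By (9) and (8), respectively,

$$\sum_{j<i}|B_{ij}|\le\frac{4R^2\omega}{1-\omega}\le\frac12,\qquad \sum_{j>i}|B_{ij}|\le3\sum_{l\ge1}\Big(\frac9{64}\Big)^{l}=\frac{27}{55}<\frac12 .$$

Thus $B$ is strictly diagonally dominant, hence nonsingular. But $B$ is the product of the matrix with rows $\omega^i(\psi^{ip})^\top$ and the matrix with columns $\omega^{-j}d^{jp}$. The second factor has rank at most $D$, a contradiction. □

Since $D\le n$, we have proved our main result.

**Theorem 1.** Let $M$ be symmetric positive semidefinite and let (1) be bounded below. From any feasible basis and with any tie-breaking, the DvPW algorithm with the most negative reduced cost rule finds an optimal solution in at most

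$$n\,\lceil\,8R\ln(8R)\,\rceil$$

major cycles, where $R=\Gamma/\delta$ is as in (6). In particular, one may take $R=R_{\rm qp}$ or $R=\operatorname{rank}(M)\,\gamma_{\rm qp}/\delta_{\rm qp}$. From the empty basis, the total number of pivots is at most twice this bound.

If $\operatorname{cond}(M)$ and $\gamma_{\rm qp}/\delta_{\rm qp}$ are both bounded, this bound can exceed (2) by a factor of order $\ln n$. The following companion result covers that regime.

**Theorem 2.** If, in addition, $M$ is positive definite, then the number of major cycles is at most

$$1+2R\,\ln\!\big(R^2\operatorname{cond}(M)\big).$$

*Proof.* Assume $T\ge1$. By (4), $v(z^0)\le0$, and so

$$e_0\le\tfrac12(z^*)^\top Mz^*\le\tfrac12\lambda_{\max}(M)\Gamma^2.$$

The driving variable of the last cycle rises from $0$ to at least $\delta$. As in the proof of [7, Theorem 2], this yields

$$e_{T-1}\ge\tfrac12(d^{T-1})^\top Md^{T-1}\ge\tfrac12\lambda_{\min}(M)\delta^2.$$

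Lemma 2 gives $e_{T-1}\le e_0\exp(-(T-1)/(2R))$, and the bound follows. □

Take $R=n\gamma_{\rm qp}/\delta_{\rm qp}$. Since $\ln x\le2\sqrt x$, the bound of Theorem 2 is at most $1+4R^2\sqrt{\operatorname{cond}(M)}$, which is smaller than (2) on every instance.

**Remark 1.** In both theorems, $\delta$ may be taken to be the shortest step $\bar\tau$ of the run, even if other basic variables become smaller. Property (P3) and the proof of Theorem 2 involve only steps. In Lemma 3, an index $j\in J_t$ with $w^t_j>0$ is nonbasic at time $t$. It must therefore drive some later cycle, at the end of which $z_j\ge\delta$.

## 3. A Class of QPs with Long Runs

This section shows that the product $nR$ in Theorem 1 is necessary, even when $R$ is computed over all feasible bases. We start from a Klee–Minty cube with small integer vertices, as in [8], and impose its equations by a quadratic penalty, as in [5]. Two further equations reverse the objective on the cube again and again. Each reversal costs only one variable.

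Let $\ell\ge1$, $L\ge3$ and $n=2\ell+L$. The variables are, in this order,

$$\zeta=(x_1,y_1,\dots,x_\ell,y_\ell,s_1,\dots,s_L).$$

They form $\ell+2$ groups:

$$\mathcal G_k=\{x_k,y_k\}\ \ (k\le\ell),\qquad \mathcal G_{\ell+1}=\{s_i\mid i\text{ odd}\},\qquad\mathcal G_{\ell+2}=\{s_i\mid i\text{ even}\}.$$

Let $S_k$ be the sum of the variables in $\mathcal G_k$. Put $\phi_0=0$ and $\phi_k=x_k-y_k$, and define

$$h_k\triangleq2^{k-1}+\phi_{k-1}\ \ (k\le\ell+1),\qquad h_{\ell+2}\triangleq2^\ell-\phi_\ell,\qquad\rho_k\triangleq S_k-h_k .$$

For $\varepsilon>0$, let

$$F(\zeta)\triangleq\frac12\sum_{k=1}^{\ell+2}\varepsilon^k\rho_k^2+\sum_{i=1}^Lc_is_i,\qquad c_i\triangleq\varepsilon^{\ell+2+i}.$$

Fix numbers $\frac32\ge\sigma_1>\dots>\sigma_n\ge1$. Substitute $\zeta_j=\sigma_jz_j$ and set $v(z)=F(\zeta)-F(0)$. This is an instance of (1), bounded below because $F\ge0$ on $\mathbb R^n_+$. Its reduced costs are $w_j=\sigma_j\,\partial F/\partial\zeta_j$.

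Write $\pi_k\triangleq\varepsilon^k\rho_k$. Let $\theta_k\triangleq\pi_{k+1}$ for $k<\ell$, and $\theta_\ell\triangleq\pi_{\ell+1}-\pi_{\ell+2}$. Then

$$\frac{\partial F}{\partial x_k}=\pi_k-\theta_k,\qquad\frac{\partial F}{\partial y_k}=\pi_k+\theta_k,\qquad\frac{\partial F}{\partial s_i}=c_i+\pi_k\quad(s_i\in\mathcal G_k). \tag{10}$$

Below, $\varepsilon$ is sufficiently small, and the constants in $\mathrm O(\cdot)$ depend only on $\ell$, $L$ and $\sigma$. A group is *occupied* if it contains a basic variable. For a basis $\alpha$, let $f(\alpha)$ be the index of the first unoccupied group, with $f(\alpha)=\ell+3$ if there is none.

**Lemma 5 (The feasible bases).** At every feasible basis $\alpha$, the following hold.

(a) Each $h_k$, and each $S_k$ with $\mathcal G_k$ occupied, lies strictly between $\frac34$ and $2^{\min(k,\ell+1)}$.

(b) Each group contains at most one basic variable.

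(c) Every feasible basis $\beta$ with $f(\beta)<f(\alpha)$ has a strictly larger objective value than $\alpha$.

*Proof.* (a) Let $\bar\rho=\max\{1,|\rho_1|,\dots,|\rho_{\ell+2}|\}$. If $\mathcal G_k$ is occupied, one of its derivatives in (10) vanishes, which gives $|\rho_k|\le2\varepsilon\bar\rho$. Otherwise $S_k=0$ and $\rho_k=-h_k$. In both cases $S_k\le|h_k|+2\varepsilon\bar\rho$. Since $|\phi_k|\le S_k$, induction yields

$$|\phi_k|\le(2^k-1)(1+2\varepsilon\bar\rho),\qquad 0\le k\le\ell .$$

Consequently $\bar\rho\le2^{\ell+1}(1+2\varepsilon\bar\rho)$, so $\bar\rho\le2^{\ell+2}$ when $\varepsilon\le2^{-\ell-3}$. It follows that

$$1-\mathrm O(\varepsilon)\le h_k\le2^{\min(k,\ell+1)}-1+\mathrm O(\varepsilon).$$

For an occupied group, $S_k=h_k+\mathrm O(\varepsilon)$. This proves (a).

(b) The $c_i$ are distinct, so (10) proves the claim for the last two groups. For each of them, $\pi_k$ equals $-c_i$ if $s_i\in\mathcal G_k$ is basic, and $-\varepsilon^kh_k$ if the group is unoccupied. Thus $\pi_{\ell+1}$ and $\pi_{\ell+2}$ have different exact orders in $\varepsilon$, and $\theta_\ell\ne0$.

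Now let $k\le\ell$ and suppose $\theta_k\ne0$. By (10), $x_k$ and $y_k$ cannot both be basic. Moreover, $\pi_k=\pm\theta_k$ if $\mathcal G_k$ is occupied, and $\pi_k=-\varepsilon^kh_k$ otherwise. Hence $\pi_k\ne0$, which for $k>1$ means $\theta_{k-1}\ne0$. Downward induction proves (b).

(c) Write $f=f(\alpha)$. We claim that $\pi_k=\mathrm O(\varepsilon^f)$ for every $k$. For $k\ge f$ this follows from the bound on $\bar\rho$. For $\ell<k<f$ it follows from $\pi_k=-c_i$. For the remaining $k$ it follows by downward induction from $|\pi_k|=|\theta_k|$. Therefore

$$F=\tfrac12\sum_k\pi_k\rho_k+\sum_ic_is_i=\mathrm O(\varepsilon^f)\quad\text{at }\alpha.$$

At $\beta$, the first unoccupied group alone contributes at least $\frac14\varepsilon^{f(\beta)}$ to $F$, by (a). □

**Lemma 6 (The run).** From the empty basis, the DvPW algorithm performs at least $(L-2)2^\ell$ major cycles.

*Proof.* A major cycle with driving index $r$ leads from $\alpha$ to a feasible basis $\beta$ with $r\in\beta\subseteq\alpha\cup\{r\}$ and a smaller objective value. By Lemma 5(c), $f$ never decreases.

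*Filling the groups.* Suppose that the occupied groups are exactly $\mathcal G_1,\dots,\mathcal G_{f-1}$, where $f\le\ell+2$. This is true at the start. By (10), the variables of $\mathcal G_f$ have derivatives $-\varepsilon^f(h_f+\mathrm O(\varepsilon))$, so the algorithm does not stop. The variables of later groups, and all $s_i\notin\mathcal G_f$, have derivatives $\mathrm O(\varepsilon^{f+1})$.

Since the $\sigma_j$ strictly decrease, the driving variable is either the first variable of $\mathcal G_f$, or some $x_k$ or $y_k$ with $k<f$. In both cases the occupied groups again form an initial segment. As the algorithm is finite, it reaches a basis in which all groups are occupied and $s_1,s_2$ are basic. By Lemma 5(b) and (c), every later major cycle exchanges the driving variable with the basic variable of its own group.

*Traversing the cube.* Suppose that all groups are occupied and $s_i,s_{i+1}$ are basic. Then $\theta_\ell=(-1)^i(c_i-c_{i+1})$. For $k\le\ell$ we have $\pi_k=\theta_k$ if $x_k$ is basic, and $\pi_k=-\theta_k$ if $y_k$ is basic. Thus $|\pi_k|=c_i-c_{i+1}$, and the nonbasic variable of $\mathcal G_k$ has derivative $2\pi_k$. An exchange in $\mathcal G_k$ reverses the signs of $\pi_1,\dots,\pi_k$ and of no other $\pi_j$. Define

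$$N\triangleq\sum_{k\le\ell:\ \pi_k<0}2^{k-1}.$$

Every $s_j$ has derivative greater than $-c_i$, and $2(c_i-c_{i+1})>c_i$. So if $N>0$, the order of the $\sigma_j$ makes the algorithm exchange in the first group with $\pi_k<0$. This lowers $N$ by exactly one.

*Reversing the objective.* Suppose now that $N=0$ and $i+2\le L$. The variables $s_{i+2},s_{i+4},\dots$ have derivatives $-c_i(1-\mathrm O(\varepsilon))$, and all other derivatives are at least $-\varepsilon c_i$. Hence $s_{i+2}$ is selected and replaces $s_i$. This reverses the sign of $\theta_\ell$, and therefore of all of $\pi_1,\dots,\pi_\ell$. So $N$ becomes $2^\ell-1$.

Each of $s_3,\dots,s_L$ thus enters in turn, and each entry is followed by $2^\ell-1$ exchanges in the cube. □

The Hessian of this instance is singular. A perturbation brings it into the setting of (2).

**Theorem 3.** For all integers $\ell\ge1$ and $n\ge2\ell+3$, there is an instance of (1) with $M$ positive definite,

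$$\gamma_{\rm qp}/\delta_{\rm qp}<4\cdot2^\ell\qquad\text{and}\qquad R_{\rm qp}<12\cdot2^\ell,$$

on which the DvPW algorithm, started from the empty basis, performs at least $(n-2\ell-2)2^\ell$ major cycles. Consequently, if $24\le R\le2^{n/4}$, some positive definite instance with $n$ variables and $R_{\rm qp}\le R$ requires at least $nR/48$ major cycles.

*Proof.* Let $(M,q)$ be the instance above, with $L=n-2\ell$. By Lemma 5, at every feasible basis each basic variable $z_j$ lies strictly between $\frac12$ and $2^{\ell+1}$, and $\|z\|_1<6\cdot2^\ell$. With Lemma 6, this gives the first assertion except for positive definiteness.

No nonzero $z\ge0$ satisfies $z^\top Mz=0$. Indeed, such a vector would satisfy the homogeneous equations $S_k=\phi_{k-1}$ for $k\le\ell+1$ and $S_{\ell+2}=-\phi_\ell$. These force the groups to vanish one after another.

Choose $q'$ close to $q$ such that $q'_\alpha\notin\operatorname{range}(M_{\alpha\alpha})$ whenever $M_{\alpha\alpha}$ is singular. This excludes only finitely many proper subspaces. Consider $(M+\mu I,q')$ as $\mu\downarrow0$. If $M_{\alpha\alpha}$ is singular, then

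$$\mu z_\alpha=-\mu(M_{\alpha\alpha}+\mu I)^{-1}q'_\alpha$$

tends to a nonzero vector in the kernel of $M_{\alpha\alpha}$. By the preceding paragraph this vector has a negative component, so $\alpha$ is infeasible for small $\mu$.

If $M_{\alpha\alpha}$ is nonsingular, the basic solution, its objective value and its reduced costs depend continuously on the data. Before the perturbation, either some basic variable is negative or all of them exceed $\frac12$.

Hence, for $q'$ close enough to $q$ and then $\mu$ small enough, the perturbed instance has the same feasible bases and obeys the same strict bounds. The proof of Lemma 6 constrains the run only through the list of feasible bases and finitely many strict inequalities between their objective values and between their reduced costs. These inequalities persist, so the count of major cycles does too.

For the last assertion, take $\ell=\lfloor\log_2(R/12)\rfloor\ge1$. Then $n\ge4\ell+4$ and $R/24<2^\ell\le R/12$. The count is therefore at least $n2^\ell/2\ge nR/48$. □

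**Remark 2.** Taking $n=4\ell+4$ shows that no bound $\mathrm O(n^a(\gamma_{\rm qp}/\delta_{\rm qp})^b)$ with constants $a$ and $b<1$ is valid. Fixing $\ell$ and letting $n$ grow shows that the condition number cannot simply be deleted from Theorem 2.

## 4. Some Applications

We give two further uses of Section 2. The first applies Proposition 1 to general convex QPs. The second applies Lemma 2 to a network problem from [7].

### 4.1. Equality constraints

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$\textbf{minimize}\ \ v(z)\quad\textbf{subject to}\quad Az=b,\ \ z\ge0 . \tag{11}$$

In this subsection $v$ need not be bounded below on all of $\mathbb R^n_+$. Call $\alpha$ a basis if the column submatrix $A_{\bullet\alpha}$ has rank $m$ and $M_{\alpha\alpha}$ is positive definite on its kernel. The basic solution $z$ and the reduced costs $w=q+Mz-A^\top y$ are then uniquely determined by $Az=b$, $\operatorname{supp}(z)\subseteq\alpha$ and $w_\alpha=0$.

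A major cycle raises a variable $z_r$ of most negative reduced cost while keeping $Az=b$ and $w_\alpha=0$. It proceeds as in Section 2, with one additional case. If $z_j$ blocks and $\beta=\alpha\setminus\{j\}$ is not a basis, the cycle ends with the simplex exchange to $\beta\cup\{r\}$.

To check that this exchange is valid, note that $A_{\bullet\beta}$ then has rank $m-1$. Take $\lambda\ne0$ with $\lambda^\top A_{\bullet\beta}=0$. We have $\lambda^\top A_{\bullet j}\ne0$, and hence $\lambda^\top A_{\bullet r}\neq0$, because $z_j$ strictly decreases with $z_r$ while $Az$ is constant. Thus adding column $r$ restores the rank without enlarging the kernel. Adding a multiple of $\lambda$ to $y$ makes $w_r=0$ and keeps $w_\beta=0$.

As in linear programming, such a cycle may leave $z$ unchanged. We do not count those cycles.

**Proposition 2.** Let $M$ be symmetric positive semidefinite, and let (11) have an optimal solution $z^*$. Suppose that $z^*$ and all basic feasible solutions of the run have $\ell_1$-norm at most $\Gamma$ and positive components at least $\delta$, where $R=\Gamma/\delta\ge1$. Then at most $(n-m)\lceil8R\ln(8R)\rceil$ major cycles change $z$.

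*Proof.* Within a major cycle we still have $dv/d\tau=w_r(\tau)$. The slope of $w_r$ is the minimum in (5) under the extra constraint $Au=0$, so it is again nondecreasing. Before any final exchange, $w_r(\bar\tau)\le0$. The proof of Lemma 1 therefore applies to each cycle with $\bar\tau>0$, and for such a cycle $\bar\tau\ge\delta$.

Consider the first $T$ cycles that change $z$. Let $(z^t,w^t)$, $0\le t<T$, be their starting pairs, and put $z^T=z^*$. Then (6), (P1) and (P3) hold. So does (P2), because $(w^t)^\top z^t=0$ and $A(z^k-z^t)=0$. All the $d^t$ lie in the kernel of $A$, so Proposition 1 applies with $D\le n-m$. □

For $M=0$, the method is Dantzig's simplex method for LPs, and one may take $\Gamma=m\gamma$. This recovers the bound of [9] up to a constant factor.

### 4.2. Network least squares

Let $A$ be the vertex-arc incidence matrix of a directed graph with $\nu\ge2$ vertices and no loops. Consider

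$$\underset{z\ge0}{\textbf{minimize}}\ \ \|Az-b\|_2^2+c^\top z,\qquad\text{where } c\ge0. \tag{12}$$

For integer data, [7, Proposition 4] gives the bound $\nu^4\|b\|_2^2/2$. We combine the denominator estimate in that proof with Lemma 2.

**Proposition 3.** If $b\ne0$ and $c\ge0$ are integer vectors, the DvPW algorithm solves (12) in at most

$$1+2\,\nu^{5/2}\,\|b\|_2\,\ln\!\big(4\nu^3\|b\|_2^2\big)$$

major cycles.

*Proof.* Here $M=2A^\top A$, the vector $q=c-2A^\top b$ is integral, and $v\ge-\|b\|_2^2$ on the orthant. By (4), a basic feasible solution has $v(z)=-\|Az\|_2^2$. Hence $\|Az\|_2\le\|b\|_2$ and $e_0\le\|b\|_2^2$.

A basis is a forest. Deleting a basic arc $j$ splits its tree into two parts, over which the entries of $Az$ sum to $z_j$ and $-z_j$. Thus $2z_j\le\|Az\|_1\le\sqrt\nu\,\|b\|_2$, and we may take $\Gamma=\frac12\nu^{3/2}\|b\|_2$.

The matrix $M_{\alpha\alpha}$ is block diagonal, with one block for each tree. By the Cauchy–Binet formula, a tree $\beta$ with $k$ vertices has $\det(A_{\bullet\beta}^\top A_{\bullet\beta})=k$. Its basic variables are therefore multiples of $1/(2k)$. So we may take $\delta=1/(2\nu)$, which gives $R=\nu^{5/2}\|b\|_2$.

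If the ends of an arc lie in trees with $k$ and $k'$ vertices, its reduced cost is a multiple of $1/(kk')$. Hence $g_t\ge\nu^{-2}$ for $t<T$. If $T\ge1$, property (P3) gives $e_{T-1}\ge1/(4\nu^3)$. By Lemma 2, $T-1\le2R\ln(e_0/e_{T-1})$, and the bound follows. □

## 5. Conclusions

The Kitahara–Mizuno bound holds for the simplex method on convex quadratic programs in essentially the same form as for linear programs, with no further dependence on the Hessian. Among instances of (1) with $n$ variables and $R_{\rm qp}\le R$, where $24\le R\le2^{n/4}$, the worst-case number of major cycles lies between $nR/48$ and $n\lceil8R\ln(8R)\rceil$. Two questions remain open. One is whether the factor $\ln R$ is needed. The other is whether the factor $\operatorname{rank}(M)$ is needed when the bound is expressed through $\gamma_{\rm qp}/\delta_{\rm qp}$ instead of $R_{\rm qp}$.
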